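# On Optimal Oracle Inequalities for Distributional Inputs: The Smoothness of the Loss Determines the Bag Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning with distributional inputs, each of $N$ training inputs is a probability distribution seen only through a bag of $M$ samples. Oracle inequalities for kernel machines with general convex losses were given by Fiedler et al. (2024) and sharpened by Fiedler (2026), but without matching lower bounds. We prove a stronger oracle inequality for the same support vector machine and any Hilbertian embedding. It has leading constant one, and the bags enter through the squared bias of the features and the second modulus of smoothness of the loss. For kernel mean embeddings with a Gaussian kernel, we then construct a corrected machine that benefits from smoothness of every order. For a Lipschitz loss of smoothness $r\ge1$, approximation exponent $\beta\in(0,1]$ and polynomial bag size, it attains the rate

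$$N^{-\frac{\beta}{1+\beta}}+(M\ln N)^{-\frac{r\beta}{2\beta+r(1-\beta)}}.$$

We show that this is the minimax rate, including the logarithm, for a family of losses that realizes every $r$ and contains the pinball, $\epsilon$-insensitive and Huber losses.

## 1. Introduction

Many prediction problems have a population as their input. Suppose a manufacturer wants to predict an upper quantile of the dissolution time of a tablet from the particle-size distribution $Q$ of the powder it was pressed from. For each past batch, the records contain an outcome $y_n$ and a bag $S^{(n)}$ of $M$ measured particles, but not $Q_n$ itself. The usual kernel approach embeds each bag into a Hilbert space and trains a support vector machine (SVM) on the embedded data. Since measurements are costly, one wants to know how large $M$ must be for learning to be as fast as with known $Q_n$.

For least squares, this question has been studied extensively (Szabó et al., 2016; Fang et al., 2020; Meunier et al., 2022). In particular, Bachoc et al. (2023) showed that nearly unbiased embeddings permit smaller bags. Quantile regression, robust regression and classification call for other losses. Fiedler et al. (2024) proved oracle inequalities for general convex losses and general embeddings. To our knowledge, the strongest result of this generality is Theorem 9 of Fiedler (2026), which covers nondifferentiable losses without discretizing the hypothesis space and yields learning rates. Wang et al. (2026) give perturbation bounds for the hinge loss with a linear kernel.

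Two questions remain. *First*, these oracle inequalities charge the error of each bag to first order. Can cancellation be exploited for a general convex loss? *Second*, which bag size is necessary, if any learning method is allowed?

**Contributions** We answer both questions. Theorem 3.1 sharpens the main oracle inequality of Fiedler et al. (2024), for the same estimator. Theorem 3.5 is a higher-order oracle inequality for a corrected SVM. Theorem 4.2 gives the matching minimax lower bound.

The table compares the bounds for kernel mean embeddings, a Gaussian kernel and a Lipschitz loss of smoothness $r$. It lists what is added to the approximation error $A=A(\lambda)$, omitting constants and the logarithms in the earlier bounds. The quantity $\Lambda\geq 1$ is a tuning parameter. The last column is the bag size at which each bound gives the rate $N^{-1/2}$ when $A(\lambda)\le\lambda$.

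| Result | Loss | Remainder | Bag size |
|---|---|---|---|
| Fiedler et al. (2024), Thm. 3.1 | $r=2$ | $\frac1{\lambda\sqrt N}+\frac1{\lambda^{3/2}\sqrt M}$ | rate not reached |
| Fiedler (2026), Thm. 9 | clippable | $A+\frac1{\lambda N}+\frac1{\sqrt N}+\frac1{\sqrt{\lambda M}}$ | $N^{3/2}$ |
| Theorem 3.1 | $1\le r\le2$ | $\frac1{\lambda N}+\frac1{\lambda M^2}+\big(\frac{A}{\lambda M}\big)^{r/2}$ | $N^{1/r}$ |
| Theorem 3.5 | $r\ge1$ | $\frac{e^\Lambda}{\lambda N}+\big(\frac{A}{\lambda M\Lambda}\big)^{r/2}$ | $N^{1/r}$ |

By Theorem 4.2, the exponent $1/r$ cannot be lowered. It equals $1$ for quantile regression and $1/2$ for Huber regression.

**Outline** Section 2 fixes the setup, Section 3 presents the oracle inequalities, Section 4 determines the minimax rates, and Section 5 concludes. The appendix contains the complete proofs.

## 2. Distributional Learning Setup

We use the framework of Fiedler et al. (2024).

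**Two-stage sampling** Let $\mathcal S$ be a topological space, $\mathcal M_1(\mathcal S)$ its set of Borel probability measures, $\mathcal Y\subseteq\mathbb R$ closed, and $\mathcal X$ a Borel subset of a separable Hilbert space $\mathcal H$. We are given a measurable embedding $\Pi:\mathcal M_1(\mathcal S)\to\mathcal X$ and a measurable estimator $\hat\Pi:\bigcup_M\mathcal S^M\to\mathcal X$.

The triples $(Q_n,y_n,S^{(n)})$, $n\le N$, are independent. Here $(Q_n,y_n)\sim P$, and conditionally on this pair $S^{(n)}\sim Q_n^{\otimes M_n}$. Only $S^{(n)}$ and $y_n$ are observed. We write $x_n=\Pi Q_n$ and $\hat x_n=\hat\Pi S^{(n)}$, and abbreviate $\frac1N\sum_n\mathbb E[\cdot]$ by $\bar{\mathbb E}[\cdot]$.

**Risks and SVMs** Let $k$ be a bounded measurable kernel on $\mathcal X$ with separable reproducing kernel Hilbert space $H_k$, feature map $\Phi(x)=k(\cdot,x)$, and $\|k\|_\infty=\sup_x\sqrt{k(x,x)}$. For a measurable loss $\ell:\mathcal X\times\mathcal Y\times\mathbb R\to\mathbb R_{\ge0}$, set

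$$\mathcal R_P(f)=\mathbb E\,\ell(x_1,y_1,f(x_1)),\qquad \mathcal R_{P,\lambda}(f)=\mathcal R_P(f)+\lambda\|f\|_k^2 .$$

The infima of $\mathcal R_P$ over measurable functions and over $H_k$ are $\mathcal R_P^*$ and $\mathcal R_P^{H_k*}$.

**Assumption 2.1.** Each $\ell(x,y,\cdot)$ is convex and $L$-Lipschitz, and $\mathcal R_P(0)<\infty$. For some nondecreasing $\gamma_1$, each difference $\ell(x,y,\cdot)-\ell(x',y,\cdot)$ is $\gamma_1(\|x-x'\|_{\mathcal H})$-Lipschitz.

A loss is *supervised* if it does not depend on $x$, in which case $\gamma_1=0$. Let $f_{P,\lambda}$ minimize $\mathcal R_{P,\lambda}$ over $H_k$. The approximation error is $A(\lambda)=\mathcal R_{P,\lambda}(f_{P,\lambda})-\mathcal R_P^{H_k*}$, so that $\lambda\|f_{P,\lambda}\|_k^2\le A(\lambda)$. The SVM is

$$\hat f_\lambda=\arg\min_{f\in H_k}\ \frac1N\sum_{n=1}^N\ell(\hat x_n,y_n,f(\hat x_n))+\lambda\|f\|_k^2 .$$

**Smoothness of the loss** The second modulus of smoothness is

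$$\omega_\ell(u)=\sup_{x,y,t,\ |s|\le u}\big[\ell(x,y,t+s)-2\ell(x,y,t)+\ell(x,y,t-s)\big]\le 2Lu .$$

A supervised loss has *smoothness* $r\ge1$ if, with $j=\lceil r\rceil-1$ and some $\Gamma<\infty$,

$$|\partial_t^j\ell(y,t)-\partial_t^j\ell(y,t')|\le\Gamma|t-t'|^{r-j}\quad\text{for all }y,t,t'.$$

For $r\le2$ this implies $\omega_\ell(u)\le2\Gamma u^r$. The hinge, pinball and $\epsilon$-insensitive losses have smoothness $1$, the Huber loss has smoothness $2$, and the logistic loss has every smoothness.

**Quality of the embedding** We measure the bags by a bias, a directional mean squared error, and their direct effect on the loss:

$$b=\bar{\mathbb E}\big\|\mathbb E[\Phi(\hat x_n)\mid Q_n]-\Phi(x_n)\big\|_k,\qquad \sigma^2=\sup_{\|f\|_k\le1}\bar{\mathbb E}\big(f(\hat x_n)-f(x_n)\big)^2,\qquad \bar\gamma=\bar{\mathbb E}\,\gamma_1(\|\hat x_n-x_n\|_{\mathcal H}).$$

**Special case: Kernel mean embeddings** In the *Gaussian KME setting*, $\mathcal S$ is separable, $\kappa$ is a bounded continuous kernel on it, and $\mathcal H=H_\kappa$. All bags have size $M$, and

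$$\Pi Q=\int\kappa(\cdot,s)\,\mathrm dQ(s),\qquad \hat\Pi S=\frac1M\sum_{i=1}^M\kappa(\cdot,S_i),\qquad k(x,x')=e^{-\|x-x'\|_{\mathcal H}^2/2}.$$

Any other fixed bandwidth is obtained by rescaling $\kappa$.

**Lemma 2.2.** *In the Gaussian KME setting the following hold.*

1. *$\sigma^2\le\|\kappa\|_\infty^2/M$ and $b\le\|\kappa\|_\infty^2/M$.*
2. *There are measurable maps $a_j:\mathcal S^j\to H_k$ and a constant $\zeta$, depending only on $\|\kappa\|_\infty$, such that $\|a_j\|_k\le\zeta2^{-j}$ and $\Phi(\Pi Q)=\sum_{j\ge1}\int a_j\,\mathrm dQ^{\otimes j}$ for all $Q$.*

The proof is in Appendix A.

## 3. Oracle Inequalities

Our first result concerns the ordinary SVM. It allows arbitrary embeddings and unequal bag sizes.

**Theorem 3.1.** *Let Assumption 2.1 hold. For all $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal R_{P,\lambda}(\hat f_\lambda)-\mathcal R_P^{H_k*}\le A(\lambda)+C\,\frac{L^2\|k\|_\infty^2\ln(e/\delta)}{\lambda N}+\frac{2\,(3Lb+\|k\|_\infty\bar\gamma)^2}{\lambda}+12\,\omega_\ell\!\left(\sigma\sqrt{\frac{A(\lambda)}{\lambda}}\right),$$

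*where $C$ is a universal constant.*

The term in $1/(\lambda N)$ is the one-stage bound of Sridharan et al. (2008). The last two terms are new. The fluctuation $\sigma$ of the bags is multiplied only by the norm bound for the oracle $f_{P,\lambda}$, and it is charged through a second difference of the loss.

*Proof sketch for Theorem 3.1.* Subtract from the loss its tangent at the prediction of $f_{P,\lambda}$. The tangent is linear, so in expectation it sees only the bias $b$. The remainder is convex and nonnegative. By Jensen's inequality, centered noise cannot make a competitor look better, while at $f_{P,\lambda}$ noise costs at most a second difference. A localized concentration bound finishes the argument. See Appendix B.1. □

*Remark 3.2.* Theorem 3.1 of Fiedler et al. (2024) allows locally Lipschitz losses. It assumes that $\ell$ is convex and differentiable, that $\ell(x,y,0)\le B_\ell$, that $\ell'(x,y,0)$ is bounded, and that

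$$|\ell'(x,y,t)-\ell'(x',y,t')|\le\gamma_1(\|x-x'\|_{\mathcal H})+\gamma_{3,B}(|t-t'|)\quad\text{for }|t|,|t'|\le B.$$

Our inequality also holds under these hypotheses. With $B_f=\|k\|_\infty\sqrt{B_\ell/\lambda}$, take for $L$ the Lipschitz constant on $[-B_f,B_f]$, and replace $\omega_\ell(u)$ by $u\,\gamma_{3,B_f}(u)$. This is proved in Appendix B.1.

**Example 3.3.** The theorem is an improvement even without smoothness or unbiasedness. Let the loss be supervised and put $\varepsilon^2=\bar{\mathbb E}\|\Phi(\hat x_n)-\Phi(x_n)\|_k^2$. Since $b,\sigma\le\varepsilon$ and $\omega_\ell(u)\le2Lu$, the bound is at most

$$2A(\lambda)+\frac{CL^2}{\lambda}\left(\frac{\|k\|_\infty^2\ln(e/\delta)}N+\varepsilon^2\right).$$

The second-stage term of Fiedler (2026) has order $\varepsilon/\sqrt\lambda$, with a high-probability version of $\varepsilon$. Ours is its square.

For learning rates, let $\mathcal P_\beta$, $\beta\in(0,1]$, consist of all $P$ with $\mathcal R_P(0)<\infty$ and

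$$\inf_{f\in H_k}\mathcal R_{P,\lambda}(f)-\mathcal R_P^*\le\lambda^\beta\quad\text{for all }\lambda>0.$$

This is the standard condition that $\mathcal R_P^{H_k*}=\mathcal R_P^*$ and $A(\lambda)\le\lambda^\beta$. Define

$$\rho=\frac{r\beta}{2\beta+r(1-\beta)},\qquad a^*=\frac{\beta}{(1+\beta)\rho}=\frac{1-\beta+2\beta/r}{1+\beta}.$$

For every $M'>0$,

$$(\lambda^{\beta-1}/M')^{r/2}\le\lambda^\beta\iff\lambda^\beta\ge (M')^{-\rho}.\tag{1}$$

**Corollary 3.4.** *In the Gaussian KME setting, let $\ell$ be a supervised convex Lipschitz loss of smoothness $r\in[1,2]$. Let $P\in\mathcal P_\beta$ and $\lambda^\beta=\max\{N^{-\beta/(1+\beta)},M^{-\rho}\}$. With probability at least $1-\delta$,*

$$\mathcal R_P(\hat f_\lambda)-\mathcal R_P^*\le C_{\ell,\kappa}\ln(e/\delta)\big(N^{-\beta/(1+\beta)}+M^{-\rho}\big).$$

*Proof.* By Lemma 2.2, the three remainder terms have orders $\ln(e/\delta)/(\lambda N)$, $1/(\lambda M^2)$ and $(\lambda^{\beta-1}/M)^{r/2}$. The first is at most $\ln(e/\delta)\lambda^\beta$. Since $r\le 2$ gives $\rho\le\beta$, we have $\lambda\ge1/M$, so the second is at most $\lambda^\beta$. The third is handled by (1). □

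The proof uses only $b,\sigma^2=O(1/M)$. By (4) below, it therefore covers every embedding satisfying the near-unbiased condition of Bachoc et al. (2023). They verify that condition, under regularity assumptions, for Sinkhorn and sliced Wasserstein embeddings.

**A corrected SVM** A second difference cannot detect smoothness beyond $r=2$. To go further, we estimate a smoothed loss almost without bias. We work in the Gaussian KME setting with a supervised loss. Let $m=\lfloor M/4\rfloor$ and $\mu=m/8$, choose $R>0$ and $\Lambda\in[1,m]$, and set

$$\Omega=\frac{\sqrt{\Lambda m}}{8\zeta R}.$$

1. *Smooth the loss.* Fix a real Schwartz function $w$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Put $\ell_\Omega(y,t)=\int\ell(y,t-s/\Omega)\,w(s)\,\mathrm ds$.
2. *Form unbiased features.* Draw independent $J_{n,1},\dots,J_{n,m}$ with $\mathbb P[J_{n,i}=j]=2^{-j}$, $j\ge1$. Cut consecutive blocks of these lengths from $S^{(n)}$, and let $Z_{n,i}$ be $2^{J_{n,i}}a_{J_{n,i}}$ evaluated on block $i$. If some bag is too short, output $0$.
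3. *Correct the loss.* Draw independent $\nu_n\sim\mathrm{Poisson}(\mu)$ and define
$$\hat\ell_n(f)=\mathbf 1\{\nu_n\le m\}\left[\prod_{i=1}^{\nu_n}\Big(1+\frac{\langle f,Z_{n,i}\rangle_k}{\mu}\,\partial_t\Big)\,\ell_\Omega(y_n,t)\right]_{t=0}.$$
4. *Minimize.* Output a measurable minimizer $\tilde f_\lambda$ of $\frac1N\sum_n\hat\ell_n(f)+\lambda\|f\|_k^2$ over $\|f\|_k\le R$.

A minimizer exists because the objective is continuous and the search can be restricted to the span of the $Z_{n,i}$.

Step 2 is the random truncation device of Cesa-Bianchi et al. (2010), who used it for online kernel learning from noisy copies with analytic losses. Step 3 is an operator form of the Poisson estimator (see Beskos et al., 2006). Correcting a criterion for measurement error is also a classical idea (Stefanski, 1989; Loustau, 2012). Our contribution is a dimension-free bound on the cost of the correction, which is sharp enough to give minimax rates for nonanalytic losses.

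**Theorem 3.5.** *In the Gaussian KME setting, let $\ell$ be supervised and satisfy Assumption 2.1. Let $\lambda>0$, $\delta\in(0,1)$, $M\ge8\ln(2N/\delta)$ and $R\ge\|f_{P,\lambda}\|_k$. With probability at least $1-\delta$,*

$$\mathcal R_{P,\lambda}(\tilde f_\lambda)-\mathcal R_P^{H_k*}\le A(\lambda)+C_w\frac{L^2\zeta^2e^{\Lambda}\ln(e/\delta)}{\lambda N}+4\,\|\ell-\ell_\Omega\|_\infty .$$

*If $\ell$ has smoothness $r\ge1$, the last term is at most $C_{w,r}\,\Gamma\,\big(\zeta R/\sqrt{M\Lambda}\big)^r$.*

Thus one may multiply the effective bag size by $\Lambda$ at the price of dividing the effective number of bags by $e^\Lambda$.

*Proof sketch for Theorem 3.5.* Without its indicator, $\hat\ell_n(f)$ has the Taylor series of $\ell_\Omega(y_n,f(x_n))$ as its conditional mean. By an inequality of Duffin and Schaeffer, each factor of the product inflates the Lipschitz constant by at most $\sqrt{1+\Lambda/m}$. The total cost is therefore $e^{\Lambda/2}$. Concentration needs no convexity of the empirical objective, and the population objective supplies the curvature. See Appendix B.2. □

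## 4. Minimax Learning Rates

For a lower bound, the loss must have a point at which its smoothness is exactly $r$.

**Definition 4.1.** A loss $\ell(y,t)=\psi(t-y)$, with $\psi\ge0$ convex, has an *edge of order* $r\ge1$ if there are $t_0\le t_1$ and $c_-,c_+,c_0,s_0>0$ such that $\psi$ is affine with slope $c_+$ on $[t_1,\infty)$ and

$$\psi(t_0+s)=\psi(t_0)-c_-s+c_0s_+^r\quad\text{for all }s\le s_0 .$$

Such a loss is Lipschitz. Let $\mathcal E_\beta(N,M)$ be the infimum of all $\epsilon$ for which some learning method $\hat f$ satisfies

$$\sup_{P\in\mathcal P_\beta}\mathbb P\big[\mathcal R_P(\hat f)-\mathcal R_P^*>\epsilon\big]\le\tfrac14 .$$

The method may be randomized and may output any measurable function.

**Theorem 4.2.** *Consider the Gaussian KME setting with $\mathcal Y=\mathbb R$ and any $\kappa$ for which $\Pi$ is not constant. Let $\ell$ have smoothness $r\ge1$ and an edge of order $r$. For every $\beta\in(0,1]$ and $a>0$, with $M=\lceil N^a\rceil$ and $N\to\infty$,*

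$$\mathcal E_\beta(N,M)\asymp N^{-\beta/(1+\beta)}+(M\ln N)^{-\rho},$$

*where the constants depend only on $\ell,\kappa,\beta,a$. In particular, the one-stage rate $N^{-\beta/(1+\beta)}$ is attainable if and only if $a\ge a^*$.*

**Example 4.3.** The pinball and $\epsilon$-insensitive losses satisfy the hypotheses with $r=1$, so $a^*=1$ for every $\beta$. The Huber loss satisfies them with $r=2$, so $a^*=1/(1+\beta)$. For these losses, Corollary 3.4 shows that the ordinary SVM is rate optimal when $a\ge a^*$, and within a factor $(\ln N)^\rho$ of optimal otherwise.

For arbitrary $r>1$, take a nondecreasing $\psi'$ that is smooth on $(0,\infty)$, equals $-1+s_+^{r-1}$ for $s\le1$, and equals $1$ for $s\ge2$.

*Proof of the upper bound in Theorem 4.2.* Apply Theorem 3.5 with $\delta=1/4$ and $R=\lambda^{(\beta-1)/2}$. The excess risk is at most a constant times

$$\lambda^\beta+\frac{e^\Lambda}{\lambda N}+\Big(\frac{\lambda^{\beta-1}}{M\Lambda}\Big)^{r/2}.$$

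If $a\ge a^*$, take $\Lambda=1$ and $\lambda=N^{-1/(1+\beta)}$.

If $a<a^*$, take $\Lambda=\frac12(1-a/a^*)\ln N$ and $\lambda^\beta=(M\ln N)^{-\rho}$. For large $N$ we then have $\Lambda\in[1,m]$ and $N\lambda^{1+\beta}=N(M\ln N)^{-1/a^*}\ge e^\Lambda$.

In both cases all three terms are $O(\lambda^\beta)$, the last by (1). □

The lower bound is proved in Appendix C. As in lower bounds for deconvolution (Fan, 1991), we hide a high-frequency perturbation under the sampling noise. The scale $(M\ln N)^{-1/2}$ is known from the estimation of binomial mixtures (Vinayak et al., 2019). The additional difficulty here is that both hypotheses must have Bayes functions in $H_k$, with controlled norms and separated risks.

## 5. Conclusion

For convex Lipschitz losses, the cost of observing distributions through bags is governed by the smoothness of the loss. The ordinary SVM exploits smoothness up to order two, and the corrected SVM exploits every order. For losses with an edge, the resulting rate is minimax optimal.

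Several questions remain. The corrected objective need not be convex, and we do not give an efficient algorithm for it. Our parameter choices use $\beta$. The lower bound concerns regression losses with an edge, and we make no optimality claim for other losses. Finally, we impose no capacity or variance conditions, so our results do not subsume the least-squares bounds that use them. For $\beta<1$, our lower bound for the term in $N$ uses labels of growing size, whereas the one for the term in $M$ uses bounded labels and a one-dimensional family of inputs.

## A. Additional Technical Background

We drop the subscripts on norms and inner products.

**Quoted results** Besides textbook inequalities, we use three results.

- **(R1)** (Steinwart & Christmann, 2008, Theorem 5.8.) Under Assumption 2.1 there is a measurable subgradient $h(x,y)\in\partial_t\ell(x,y,f_{P,\lambda}(x))$ with $\mathbb E[h(x_1,y_1)\Phi(x_1)]=-2\lambda f_{P,\lambda}$.
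- **(R2)** (Maurer, 2016.) Let $\mathcal F$ be countable, and let $G_n:\mathcal F\to\mathbb R$ and $\phi_n:\mathcal F\to\mathbb R^m$ satisfy $|G_n(f)-G_n(f')|\le\|\phi_n(f)-\phi_n(f')\|_2$. For independent Rademacher signs,
$$\mathbb E\sup_f\sum_n\epsilon_nG_n(f)\le\sqrt2\,\mathbb E\sup_f\sum_{n,i}\epsilon_{n,i}\phi_n(f)_i .$$
- **(R3)** (Duffin & Schaeffer, 1937, Theorem I.) Let $g$ be entire with $g(z)=O(e^{\Omega|z|})$, and real and bounded on $\mathbb R$. Then $\sup_{\mathbb R}|g+cg'|\le\sqrt{1+c^2\Omega^2}\,\sup_{\mathbb R}|g|$ for every real $c$.

**The modulus of smoothness** A second difference with step $js$, $j\in\mathbb N$, is a sum of $j^2$ second differences with step $s$. Hence $\omega_\ell(u)\le(1+u/v)^2\omega_\ell(v)$ for $v>0$. It follows that

$$\bar{\mathbb E}\,U_n^2\le v^2\quad\Longrightarrow\quad\bar{\mathbb E}\,\omega_\ell(|U_n|)\le4\,\omega_\ell(v),\tag{2}$$

the case $v=0$ being trivial.

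**Localized concentration** The next lemma adapts the localization of Sridharan et al. (2008) to several features per observation.

**Lemma A.1.** *Let $f_*\in\mathcal F\subseteq H_k$. Let $(G_n,Z_{n,1},\dots,Z_{n,m})$ be independent across $n\le N$, where $G_n:\mathcal F\to\mathbb R$ is a random function with $G_n(f_*)=0$, $\|Z_{n,i}\|\le\zeta$, and*

$$|G_n(f)-G_n(f')|\le L_0\Big(\frac1m\sum_{i=1}^m\langle f-f',Z_{n,i}\rangle^2\Big)^{1/2}.$$

*For $\lambda>0$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$, all $f\in\mathcal F$ satisfy*

$$\frac1N\sum_n\big(\mathbb EG_n(f)-G_n(f)\big)\le\frac\lambda4\|f-f_*\|^2+C\frac{L_0^2\zeta^2\tau}{\lambda N}.\tag{3}$$

*Proof.* Call the left side $W(f)$. Put $s=L_0\zeta/\sqrt N$ and $W_d=\sup\{W(f):f\in\mathcal F,\ \|f-f_*\|\le d\}$. By separability and continuity, the supremum may be taken over a countable set. Symmetrization and (R2) give

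$$\mathbb EW_d\le\frac{2\sqrt2L_0d}{N\sqrt m}\,\mathbb E\Big\|\sum_{n,i}\epsilon_{n,i}Z_{n,i}\Big\|\le2\sqrt2\,sd .$$

Changing one observation changes $W_d$ by at most $2L_0\zeta d/N$. By McDiarmid's inequality, $W_d\le sd(2\sqrt2+\sqrt{2t})$ with probability at least $1-e^{-t}$.

Apply this with $d=js/\lambda$ and $t=\tau+j$ for all $j\ge1$. The failure probabilities sum to less than $e^{-\tau}$. On the remaining event, if $(j-1)s/\lambda\le\|f-f_*\|\le js/\lambda$, then

$$W(f)-\frac\lambda4\|f-f_*\|^2\le\frac{s^2}\lambda\Big[j\big(2\sqrt2+\sqrt{2\tau}+\sqrt{2j}\big)-\frac{(j-1)^2}4\Big].$$

The bracket is at most $C\tau$, uniformly in $j$. □

**Kernel mean embeddings**

*Proof of Lemma 2.2.* The Gaussian kernel has the smooth feature map

$$\Psi(x)=e^{-\|x\|^2/2}\bigoplus_{q\ge0}\frac{x^{\otimes q}}{\sqrt{q!}} .$$

The linear map $V\xi=\langle\xi,\Psi(\cdot)\rangle$ is a contraction into $H_k$, and $V\Psi(x)=\Phi(x)$.

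For a unit vector $v$ we have $\langle\Psi(x+sv),\Psi(x+tv)\rangle=e^{-(s-t)^2/2}$. So the first two derivatives of $\Psi$ along a unit-speed line have norms $1$ and $\sqrt3$. Taylor's formula gives, for any embedding,

$$\sigma^2\le\bar{\mathbb E}\|\hat x_n-x_n\|^2,\qquad b\le\bar{\mathbb E}\big\|\mathbb E[\hat x_n\mid Q_n]-x_n\big\|+\tfrac{\sqrt3}2\,\bar{\mathbb E}\|\hat x_n-x_n\|^2.\tag{4}$$

The empirical mean embedding is unbiased with mean squared error at most $\|\kappa\|_\infty^2/M$. This proves the first claim.

For the second, define

$$a_j(s_1,\dots,s_j)=\sum_{2p+q+1=j}\frac{(-1/2)^p}{p!\sqrt{q!}}\prod_{i=1}^p\kappa(s_{2i-1},s_{2i})\ V\Big(\bigotimes_{i=1}^q\kappa(\cdot,s_{2p+i})\Big),$$

where $p,q\geq 0$. Then

$$2^j\|a_j\|\le\zeta:=2e^{2\|\kappa\|_\infty^2}\sum_{q\ge0}\frac{(2\|\kappa\|_\infty)^q}{\sqrt{q!}}<\infty .$$

With $x=\Pi Q$, the term $(p,q)$ has mean $\frac{(-1/2)^p}{p!\sqrt{q!}}\|x\|^{2p}V(x^{\otimes q})$. These means sum absolutely to $V\Psi(x)=\Phi(x)$. □

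## B. Proofs of the Oracle Inequalities

Write $f_*=f_{P,\lambda}$, $d=\|f-f_*\|$, $\tau=\ln(e/\delta)$ and

$$F(f)=\mathcal R_{P,\lambda}(f)-\mathcal R_{P,\lambda}(f_*).$$

The left side of each oracle inequality is $A(\lambda)$ plus the value of $F$ at the estimator.

### B.1. The Ordinary SVM

*Proof of Theorem 3.1.* **Removing the tangent.** Let $h_n=h(x_n,y_n)$ be given by (R1), so that $|h_n|\le L$. Define

$$D_n(t)=\ell(x_n,y_n,t)-\ell(x_n,y_n,f_*(x_n))-h_n\,(t-f_*(x_n)).$$

This function is convex, nonnegative and $2L$-Lipschitz. It vanishes at $f_*(x_n)$ and has the same second differences as the loss. Dropping one nonnegative term from a second difference gives

$$D_n(f_*(x_n)+s)\le\omega_\ell(|s|),\qquad D_n(t+s)\ge\tfrac12D_n(t)-\tfrac12\omega_\ell(|s|).\tag{5}$$

By (R1),

$$\bar{\mathbb E}\big[h_n\,(f-f_*)(x_n)\big]+\lambda\|f\|^2-\lambda\|f_*\|^2=\lambda d^2,\tag{6}$$

and therefore

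$$F(f)=\bar{\mathbb E}D_n(f(x_n))+\lambda d^2.\tag{7}$$

**The expected two-stage objective.** Fix $f$ and let

$$G_n(f)=\ell(\hat x_n,y_n,f(\hat x_n))-\ell(\hat x_n,y_n,f_*(\hat x_n)).$$

Replacing the first argument of $\ell$ by $x_n$ changes $G_n(f)$ by at most $\gamma_1(\|\hat x_n-x_n\|)\|k\|_\infty d$. Hence

$$\bar{\mathbb E}G_n(f)\ge\bar{\mathbb E}D_n(f(\hat x_n))-\bar{\mathbb E}D_n(f_*(\hat x_n))+\bar{\mathbb E}\big[h_n\,(f-f_*)(\hat x_n)\big]-\|k\|_\infty\bar\gamma d .\tag{8}$$

Put $\Delta_n=\mathbb E[\Phi(\hat x_n)\mid Q_n,y_n]-\Phi(x_n)$ and $v=\sigma\|f_*\|$. Then $\bar{\mathbb E}\|\Delta_n\|=b$, and Jensen's inequality gives $\bar{\mathbb E}\langle f_*,\Delta_n\rangle^2\le v^2$. We bound the three expectations in (8) in turn.

For the first, use Jensen's inequality, then the Lipschitz property of $D_n$, then (5):

$$\begin{aligned}\mathbb E[D_n(f(\hat x_n))\mid Q_n,y_n]&\ge D_n\big(f(x_n)+\langle f,\Delta_n\rangle\big)\\&\ge D_n\big(f(x_n)+\langle f_*,\Delta_n\rangle\big)-2Ld\|\Delta_n\|\\&\ge\tfrac12D_n(f(x_n))-\tfrac12\omega_\ell(|\langle f_*,\Delta_n\rangle|)-2Ld\|\Delta_n\| .\end{aligned}$$

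By (2), the first expectation is thus at least $\frac12\bar{\mathbb E}D_n(f(x_n))-2\omega_\ell(v)-2Lbd$.

By (5) and (2), the second is at most $4\omega_\ell(v)$.

Since $h_n$ is a function of $(Q_n,y_n)$, the third is at least $\bar{\mathbb E}[h_n(f-f_*)(x_n)]-Lbd$.

With $B=3Lb+\|k\|_\infty\bar\gamma$, these bounds and (6) show that every $f\in H_k$ satisfies

$$\bar{\mathbb E}G_n(f)+\lambda\|f\|^2-\lambda\|f_*\|^2\ge\tfrac12\bar{\mathbb E}D_n(f(x_n))+\lambda d^2-Bd-6\,\omega_\ell(v).\tag{9}$$

**Finishing.** Apply Lemma A.1 with $m=1$, $Z_{n,1}=\Phi(\hat x_n)$, $\zeta=\|k\|_\infty$ and $L_0=L$. Combine (3), (9) and (7) with $Bd\le\lambda d^2/4+B^2/\lambda$. With probability at least $1-\delta$, all $f$ satisfy

$$\frac1N\sum_nG_n(f)+\lambda\|f\|^2-\lambda\|f_*\|^2\ge\frac12F(f)-\frac{B^2}\lambda-6\,\omega_\ell(v)-C\frac{L^2\|k\|_\infty^2\tau}{\lambda N}.$$

At $f=\hat f_\lambda$ the left side is nonpositive. Since $v\le\sigma\sqrt{A(\lambda)/\lambda}$, the theorem follows. □

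*Proof of Remark 3.2.* Comparison with $f=0$ shows that $\hat f_\lambda$ and $f_*$ have norm at most $\sqrt{B_\ell/\lambda}$. Their values therefore lie in $[-B_f,B_f]$.

Let $\ell^\circ$ agree with $\ell$ on this interval and continue along its tangents outside. Its derivative at $t$ is $\ell'$ evaluated at the projection of $t$ onto the interval. So $\ell^\circ$ is convex and $L$-Lipschitz, satisfies the condition involving $\gamma_1$, and has $\omega_{\ell^\circ}(u)\le u\gamma_{3,B_f}(u)$.

The proof above uses only two facts about the minimizers. One is the identity in (R1), which for $h=\ell'(x,y,f_*(x))$ is the first-order condition. The other is that the empirical objective at $\hat f_\lambda$ is no larger than at $f_*$. Both facts, and the value $F(\hat f_\lambda)$, are unchanged when $\ell$ is replaced by $\ell^\circ$. The remaining steps do not use nonnegativity of the loss, so they apply to $\ell^\circ$. □

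### B.2. The Corrected SVM

*Proof of Theorem 3.5.* **Extending the bags.** For the analysis, extend each bag to an infinite conditionally i.i.d. sequence and continue step 2 indefinitely. Given $(Q_n,y_n)$, the $Z_{n,i}$, $i\ge1$, are then i.i.d. By Lemma 2.2 they have mean $\Phi(x_n)$ and norm at most $\zeta$. Hoeffding's inequality gives

$$\mathbb P[J_{n,1}+\dots+J_{n,m}>M]=\mathbb P[\mathrm{Bin}(M,\tfrac12)<m]\le e^{-M/8}\le\frac\delta{2N}.$$

So with probability at least $1-\delta/2$, the actual objective equals the one built from the extended bags. We analyze the latter.

**The Lipschitz constant.** Let $L_w=L\|w\|_{L^1}$. We have

$$\partial_t\ell_\Omega(y,t)=\int\partial_s\ell(y,s)\,\Omega\, w(\Omega(t-s))\,\mathrm ds .$$

This function is real and bounded by $L_w$ on $\mathbb R$. By the Paley–Wiener bound $|w(z)|\le C(1+|z|)^{-2}e^{|\operatorname{Im}z|}$, it is entire and $O(e^{\Omega|z|})$. By Cauchy's estimate, differentiation preserves this growth bound.

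For $T\in[-\zeta R,\zeta R]^\nu$, define

$$U_\nu(y,T)=\Big[\prod_{i=1}^\nu\big(1+\tfrac{T_i}\mu\partial_t\big)\ell_\Omega(y,t)\Big]_{t=0}=\sum_{I\subseteq\{1,\dots,\nu\}}\frac{\partial_t^{|I|}\ell_\Omega(y,0)}{\mu^{|I|}}\prod_{i\in I}T_i .$$

Differentiating in $T_i$ replaces factor $i$ by $\mu^{-1}\partial_t$. Since $(\zeta R\Omega/\mu)^2=\Lambda/m$, applying (R3) to each remaining factor gives

$$|\partial_{T_i}U_\nu(y,T)|\le\frac{L_w}\mu\Big(1+\frac\Lambda m\Big)^{(\nu-1)/2}.\tag{10}$$

For $\nu\le m$ this is at most $8L_we^{\Lambda/2}/m$. By Cauchy–Schwarz, $G_n(f)=\hat\ell_n(f)-\hat\ell_n(f_*)$ satisfies the hypotheses of Lemma A.1 on $\mathcal F=\{\|f\|\le R\}$ with $L_0=8L_we^{\Lambda/2}$.

**The bias.** Let $T(f)=(\langle f,Z_{n,i}\rangle)_{i\le\nu_n}$. Since $\mathbb E\binom{\nu_n}j=\mu^j/j!$,

$$\mathbb E\big[U_{\nu_n}(y_n,T(f))\mid Q_n,y_n\big]=\sum_{j\ge0}\frac{\partial_t^j\ell_\Omega(y_n,0)}{j!}f(x_n)^j=\ell_\Omega(y_n,f(x_n)).$$

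Sum and expectation may be exchanged because the Taylor series converges absolutely at $\zeta R$.

By (10) and $\Lambda\le m$, the indicator in $\hat\ell_n$ changes the expected increment from $f_*$ to $f$ by at most $L_w\zeta d$ times

$$\mathbb E\Big[\frac{\nu_n}\mu2^{(\nu_n-1)/2}\mathbf 1\{\nu_n>m\}\Big]=\mathbb E\big[2^{\nu_n/2}\mathbf 1\{\nu_n\ge m\}\big]\le2^{-m}e^{\mu(2^{3/2}-1)}\le e^{-m/3}.$$

The assumption on $M$ gives $m\ge2\ln N$, so $e^{-m/3}\le N^{-1/2}$. Hence

$$\mathbb EG_n(f)\ge\mathcal R_P(f)-\mathcal R_P(f_*)-2\|\ell-\ell_\Omega\|_\infty-\frac\lambda4d^2-\frac{L_w^2\zeta^2}{\lambda N}.$$

**Finishing.** The function $f_*$ is feasible and $\tilde f_\lambda$ is a minimizer. Lemma A.1, applied with failure probability $\delta/2$, therefore gives

$$0\ge F(\tilde f_\lambda)-\frac\lambda2\|\tilde f_\lambda-f_*\|^2-2\|\ell-\ell_\Omega\|_\infty-C_w\frac{L^2\zeta^2e^\Lambda\tau}{\lambda N}.$$

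By (7), $F(f)\ge\lambda d^2$, so the first two terms together are at least $F(\tilde f_\lambda)/2$. A union bound proves the oracle inequality.

Finally, $\int w=1$ and all higher moments of $w$ vanish. For a loss of smoothness $r$, Taylor's formula thus gives $\|\ell-\ell_\Omega\|_\infty\le\Gamma\,\Omega^{-r}\int|s|^r|w(s)|\,\mathrm ds$. Since $m\ge M/8$, the last claim follows. □

## C. Proof of the Lower Bound

We use Le Cam's argument in the following form. Suppose that $P_0,P_1\in\mathcal P_\beta$, that the two excess risks of every function sum to at least $2\epsilon$, and that the laws of the data are at total variation distance at most $1/4$. The two events "the excess risk under $P_j$ is less than $\epsilon$" are disjoint. So one of them has probability at most $5/8$ under its own hypothesis, and $\mathcal E_\beta(N,M)\ge\epsilon$.

It suffices to treat the two terms of the rate separately. Throughout, $N$ is large. Constants $c,C>0$ are independent of $N$ and of the small constant $\epsilon_1\in(0,1]$ chosen below.

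### C.1. The Bag-Size Term

**Inputs and scales.** Choose $s_+,s_-\in\mathcal S$ with $\kappa(\cdot,s_+)\ne\kappa(\cdot,s_-)$, and let

$$Q_p=\tfrac{1+p}2\delta_{s_+}+\tfrac{1-p}2\delta_{s_-},\qquad x_p=\Pi Q_p .$$

Then $k(x_p,x_{p'})=\chi(p-p')$, where $\chi(p)=e^{-c_\kappa p^2}$ with $c_\kappa>0$. On this segment, the functions $\chi(p)$ and $p\chi(p)$ are restrictions of the fixed elements $\Phi(x_0)$ and $(2c_\kappa)^{-1}\partial_{p'}\Phi(x_{p'})|_{p'=0}$ of $H_k$.

With $D=2\beta+r(1-\beta)$, set

$$\Lambda=8\ln N,\qquad h=(4M\Lambda)^{-1/2},\qquad R=\epsilon_1h^{-r(1-\beta)/D},\qquad u=Rh=\epsilon_1h^{2\rho/r},\qquad T=u^{-1/2}.$$

The quantities $uT$, $hT$ and $h\Lambda$ tend to zero, and $T\ge N^{a\rho/(2r)}$. Fix an even integer $q>r+2$, depending only on $a,\beta,r$, with $T^{1-q}\le N^{-2}$.

**The perturbation.** Rotating the contour to the imaginary axis gives

$$\int_0^\infty\xi^{r-1}e^{i\xi}(\xi+i)^{-q}\,\mathrm d\xi=i^{r-q}\int_0^\infty s^{r-1}e^{-s}(1+s)^{-q}\,\mathrm ds\ne0 .$$

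We can therefore choose $c_G\in\mathbb C$ so that $G(\xi)=c_Ge^{i\xi}(\xi+i)^{-q}$ and $g=\operatorname{Re}G$ satisfy $\int_0^\infty\xi^{r-1}g(\xi)\,\mathrm d\xi=1$. Closing the contour in the upper half-plane gives $\int_{\mathbb R}g=0$. Moreover,

$$\int_{\mathbb R}|G(z-v)|\,\mathrm dv\le Ce^{-\operatorname{Im}z}\quad\text{for }\operatorname{Im}z\ge0.\tag{11}$$

Let $g_0$ and $g_1$ be the positive and negative parts of $g$. Define the convex, continuously differentiable functions

$$V_j(s)=\int_{-T}^T(s+\xi)_+^r\,g_j(\xi)\,\mathrm d\xi\quad(j=0,1),\qquad V_2(s)=\int_{-1}^1(s+\xi)_+^r\,\mathrm d\xi .$$

As $T\to\infty$, the derivatives $V_0'$ and $V_1'$ converge uniformly on $[-1,1]$ to continuous functions whose difference at $0$ is $r\geq 1$. Hence there is a fixed $\theta\in(0,\frac12]$ such that

$$V_0'(-\vartheta)-V_1'(\vartheta)\ge\tfrac12\quad\text{for all }\vartheta\in[0,\theta].$$

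Also $V_2''(s)=r(1+s)^{r-1}\ge2^{1-r}$ for $|s|\le\frac12$.

For $|z|\le T$, put $\eta=\eta(z)=z\chi(hz)$ and $\vartheta=\vartheta(z)=\theta\chi(hz)\in[\theta/2,\theta]$. Define

$$\alpha(z)=\frac{V_0'(-\vartheta)-V_1'(\vartheta)}{V_2'(\vartheta)-V_2'(-\vartheta)}\in[c,C].$$

This choice makes the following two expressions equal:

$$B(z):=V_0'(-\vartheta)+\alpha V_2'(-\vartheta)=V_1'(\vartheta)+\alpha V_2'(\vartheta)\in[0,C].\tag{12}$$

**The two distributions.** Under both $P_0$ and $P_1$, the input is $Q_{hz}$, where $z$ has a density on $[-T,T]$ proportional to

$$\pi(z)=\big(\sin(z/(4q))/z\big)^q .$$

Given $z$, the law of the label under $P_j$ is the sum of three parts:

- the image of the measure $\epsilon_0\big(g_j\mathbf 1_{[-T,T]}+\alpha(z)\mathbf 1_{[-1,1]}\big)\mathrm d\xi$ under $\xi\mapsto u(\eta(z)-\xi)-t_0$;
- an atom at $-1-t_1$ of mass $\big(c_--\epsilon_0c_0u^{r-1}B(z)\big)/(c_++c_-)$;
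- an atom at $1-t_0$ carrying the remaining mass.

For a small fixed $\epsilon_0>0$, both atoms have positive mass. The labels are uniformly bounded.

**Risks.** Let $|t|\le\min\{1,s_0/2\}$ and write $t=u(\eta+s)$. Since $u|\eta-\xi|\le2uT\to0$, Definition 4.1 gives the loss explicitly for every label. Up to a term independent of $t$, the conditional risk under $P_j$ equals

$$\epsilon_0c_0u^r\big(V_j(s)+\alpha V_2(s)-Bs\big).\tag{13}$$

By (12), its derivative vanishes at $s=-\vartheta$ for $j=0$ and at $s=\vartheta$ for $j=1$. The corresponding values of $t$ are interior to the stated range, so by convexity they minimize the conditional risk over $\mathbb R$. Thus

$$f_j(x_p)=\big(Rp+(2j-1)u\theta\big)\chi(p)$$

is a Bayes function for $P_j$. It is represented in $H_k$ with norm at most $CR$.

The prediction $t=0$ corresponds to $s=-\eta$. So (13) gives $\mathcal R_{P_j}(0)-\mathcal R_{P_j}^*\le Cu^r\,\mathbb E(1+|z|)^r\le Cu^r$. Comparing with $f_j$ and with $0$, we obtain

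$$\inf_f\mathcal R_{P_j,\lambda}(f)-\mathcal R_{P_j}^*\le C\min\{\lambda R^2,u^r\}\le C\lambda^\beta R^{2\beta}u^{r(1-\beta)}=C\epsilon_1^D\lambda^\beta .$$

Choose $\epsilon_1$ with $C\epsilon_1^D\le1$. Then $P_0,P_1\in\mathcal P_\beta$.

By convexity, the sum of the two conditional excess risks is minimized at some $s\in[-\vartheta,\vartheta]$. On this interval, (13) and the lower bound on $\alpha V_2''$ show that the sum is at least

$$cu^r\big((s+\vartheta)^2+(s-\vartheta)^2\big)\ge c'u^r .$$

The input marginals agree. Hence the two excess risks of every function sum to at least $c'u^r\asymp(M\ln N)^{-\rho}$.

**Indistinguishability.** Identify a bag with $\varsigma\in\{\pm1\}^M$. Under $Q_p$ it has probability $\mathsf L_p(\varsigma)=2^{-M}\prod_i(1+p\varsigma_i)$, a polynomial in $p$. For complex $p$ with $|\operatorname{Re}p|\le\frac12$, we have $|1\pm p|\le1\pm\operatorname{Re}p+(\operatorname{Im}p)^2$. Therefore

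$$\sum_\varsigma|\mathsf L_p(\varsigma)|=\Big(\frac{|1+p|+|1-p|}2\Big)^M\le e^{M(\operatorname{Im}p)^2}.\tag{14}$$

Compare the laws of one labeled bag under $P_0$ and $P_1$. The parts involving $\alpha$ cancel, as do the atoms at $-1-t_1$. Since $\int_{\mathbb R}g=0$, the masses at $1-t_0$ differ by $O(T^{1-q})$. Removing the cutoff $\mathbf 1_{[-T,T]}$ from $g$ costs another $O(T^{1-q})$. Parametrize the label by $v=(y+t_0)/u$. The total variation distance is then at most

$$CT^{1-q}+C\sum_\varsigma\int_{\mathbb R}\Big|\int_{-T}^T\pi(z)\,G(\eta(z)-v)\,\mathsf L_{hz}(\varsigma)\,\mathrm dz\Big|\,\mathrm dv .\tag{15}$$

Consider the rectangle $|\operatorname{Re}z|\le T$, $0\le\operatorname{Im}z\le\Lambda$. On it, $hz\to0$ and $\eta'(z)\to1$ uniformly. Since $\eta$ is real on the real axis, $\operatorname{Im}\eta(z)\ge\frac34\operatorname{Im}z$. The inner integrand in (15) is therefore holomorphic near the rectangle, and we may integrate along its other three sides instead.

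On the rectangle, the definition of $\pi$, (11), (14) and $Mh^2=1/(4\Lambda)$ give

$$|\pi(z)|\le\frac{Ce^{\operatorname{Im}z/4}}{(1+|z|)^q},\qquad\int_{\mathbb R}|G(\eta(z)-v)|\,\mathrm dv\le Ce^{-3\operatorname{Im}z/4},\qquad\sum_\varsigma|\mathsf L_{hz}(\varsigma)|\le e^{\operatorname{Im}z/4}.$$

The product of these bounds is $Ce^{-\operatorname{Im}z/4}(1+|z|)^{-q}$. The top side contributes $O(e^{-\Lambda/4})=O(N^{-2})$, and the vertical sides contribute $O(T^{-q})$.

So (15) is $O(N^{-2})$, and the laws of the full data are at distance $O(1/N)$. Le Cam's argument gives $\mathcal E_\beta(N,M)\gtrsim(M\ln N)^{-\rho}$.

### C.2. The First-Stage Term

Take $t_1$ minimal in Definition 4.1, and set

$$R=\epsilon_1N^{(1-\beta)/(2+2\beta)},\qquad\Delta=c_1/\sqrt N$$

with a small constant $c_1\in(0,1]$. Let the input always be $Q_0$, the distribution with $p=0$ above. Let the label be $-R-t_1$ with probability $(c_-\pm\Delta)/(c_++c_-)$, and $R-t_0$ otherwise. The sign distinguishes the two hypotheses.

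As a function of the prediction, the risk is affine on $[-R,R]$ with slope $\pm\Delta$. By convexity, the two excess risks of any prediction sum to at least $2R\Delta\asymp N^{-\beta/(1+\beta)}$.

The one-sided slopes of $\psi$ exceed $-c_-$ at $t_0+\epsilon_1$ and are below $c_+$ at $t_1-\epsilon_1$. Since $\Delta\to0$ and $R\ge\epsilon_1$, each risk has a minimizer $t^*\in[-2R,2R]$. This prediction is realized by $t^*\Phi(x_0)$, which has norm at most $2R$. By convexity, the excess risk of $0$ is at most $2R\Delta$. Hence

$$\inf_f\mathcal R_{P,\lambda}(f)-\mathcal R_P^*\le\min\{4\lambda R^2,2R\Delta\}\le4\lambda^\beta R^{1+\beta}\Delta^{1-\beta}\le4\epsilon_1^{1+\beta}\lambda^\beta .$$

For small $\epsilon_1$, both hypotheses therefore belong to $\mathcal P_\beta$.

The bags carry no information about the sign. The Kullback–Leibler divergence between the laws of the $N$ labels is at most $CN\Delta^2=Cc_1^2$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/4$. Thus $\mathcal E_\beta(N,M)\gtrsim N^{-\beta/(1+\beta)}$, which completes the proof of Theorem 4.2. □
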